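# The Conditional Central Limit Theorem Holds Almost Surely for Ergodic Markov Chains and Noncommutative Products under a Linear Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be an integrable additive functional of a stationary ergodic Markov chain, and let $T_n$ be a multiplicative functional with values in any Borel semigroup. We condition on $T_n$ and on the two endpoints of the chain. Assuming only that the mean conditional variance of $U_n$ is $O(n)$, we prove that along almost every trajectory the conditional law of $U_n$, centred and divided by $\sqrt n$, converges to a fixed normal law. An invariance principle holds as well. No mixing condition and no regularity of $T_n$ is needed. The main tool is a new maximal inequality for conditional moments of order $p<2$, which fails for $p=2$. If also the mean conditional entropy is finite for one $n$, then entropies and densities converge almost surely, and the KL-divergence tends to zero in mean, though not always almost surely. For i.i.d. summands with finite fourth moment and finite mean conditional Fisher information, we obtain a rate on logarithmic average and show that there is no general rate along the full sequence.

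## 1. Introduction

Barron's theorem [1] is the information-theoretic form of the central limit theorem. For a random variable $X$ with finite variance, let $h(X)$ be its differential entropy and $J(X)$ its Fisher information. The KL-divergence from $X$ to the normal law with the same mean and variance is
$$D(X)=\tfrac12\ln\big(2\pi e\operatorname{Var}X\big)-h(X).$$
If $X$ has no density, then $h=-\infty$ and $J=D=\infty$. Barron proved that normalized i.i.d. sums $S_n$ of finite variance satisfy $D(S_n)\to0$ as soon as one of them has finite entropy.

Several recent papers ask what survives when side information is revealed. We write $h(S_n|Z)$, $J(S_n|Z)$ and $D(S_n|Z)$ for these functionals evaluated at the conditional law, so they are random variables. For i.i.d. pairs $(X_i,Y_i)$ and $\mathbf Y_n=(Y_1,\dots,Y_n)$, Ma, Yao, Yuan and Zhang [11] proved that $\mathbb E D(S_n|\mathbf Y_n)\to0$ under regularity conditions. Yao and Liu (2024) [19] obtained the following rate from their bounds for KL-divergence by integral norms.

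**Lemma 1.1.** *If $\mathbb E|X_1|^k<\infty$, $\mathbb EJ^u(X_1|Y_1)<\infty$ and $\alpha=6/k+3/u<1$, then $\mathbb ED(S_n|\mathbf Y_n)=O\big(n^{-(1-\alpha)/(4+\alpha)+\varepsilon}\big)$ for every $\varepsilon>0$.*

Ye, Yao, Yuan and Wang (2026) [21] found the exact condition for convergence.

**Lemma 1.2.** *Suppose that $\sigma^2=\mathbb E\operatorname{Var}(X_1|Y_1)<\infty$ and that $X_1$ has a conditional density given $Y_1$. Then $\mathbb Eh(S_n|\mathbf Y_n)\to\frac12\ln(2\pi e\sigma^2)$ if and only if $\mathbb Eh(S_m|\mathbf Y_m)>-\infty$ for some $m$.*

For dependent summands, Peligrad (2020) [14] centred the sum by conditioning on the two ends of a Markov chain.

**Lemma 1.3.** *Let $(\xi_i)$ be a stationary, totally ergodic Markov chain. Suppose that $U_n=\sum_{i=1}^nf(\xi_i)$ is centred and $\sup_n\mathbb EU_n^2/n<\infty$. Then $\big(U_n-\mathbb E[U_n|\xi_0,\xi_n]\big)/\sqrt n$ converges in distribution to a normal law.*

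In Lemmas 1.1 and 1.2 every $Y_i$ is revealed, so the summands stay independent. When only $Y_1+\dots+Y_n$ is revealed, as in Holst's theorem [7], independence is lost and the classical proofs rest on local limit theorems. Lemma 1.3 allows dependence, but it averages over the endpoints. This paper proves one theorem that applies to all three kinds of conditioning and holds along almost every trajectory.

The setting is as follows. Let $(\xi_i)_{i\in\mathbb Z}$ be a stationary ergodic Markov chain on a standard Borel space. Let $\mathbb G$ be a standard Borel space with an associative Borel product. Given the chain, the pairs $(X_i,Y_i)\in\mathbb R\times\mathbb G$ are independent, and the law of $(X_i,Y_i)$ is a fixed Borel function of $(\xi_{i-1},\xi_i)$. Put
$$U_n=X_1+\dots+X_n,\qquad S_n=U_n/\sqrt n,\qquad T_n=Y_1Y_2\cdots Y_n,\qquad Z_n=(\xi_0,T_n,\xi_n).$$
Our standing assumption is
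$$\mathbb E|X_1|<\infty,\qquad \sigma^2:=\sup_n\mathbb E\operatorname{Var}(S_n|Z_n)<\infty. \tag{V}$$
It holds whenever $\operatorname{Var}U_n=O(n)$. The setting includes the following cases.

- If the chain has one state, the pairs are i.i.d. and $Z_n$ reduces to $T_n$. We call this *the i.i.d. case*. Concatenation of words gives $T_n=\mathbf Y_n$, and addition gives Holst's conditioning. One may also take a product of random matrices or a random walk on a countable group.
- If $\mathbb G$ is trivial, we obtain the bridges of an arbitrary stationary ergodic chain.
- If $\xi_i$ is the $i$-th shift of a stationary ergodic environment, we obtain conditionally independent summands in that environment.

The paper is arranged as follows. Section 2 proves a weak-type inequality for martingales indexed by a tree (Theorem 2.1). From it we derive, under (V), a maximal inequality for conditional moments of order $p<2$ (Theorem 2.2). Section 3 contains the main result, Theorem 3.1: under (V), the centred conditional law of $S_n$ given $Z_n$ converges almost surely to $N(0,\sigma^2)$, and an invariance principle holds. Theorem 3.2 extends Barron's criterion to this setting and adds almost sure convergence of entropies and densities. Theorem 3.3 gives a rate in the i.i.d. case under a fourth moment and a Fisher information condition. Propositions 3.1 and 3.2, proved in the appendices, show two ways in which these results cannot be strengthened.

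## 2. New Upper Bounds for Conditional Moments

All intervals below are sets of integers $(a,b]=\{a+1,\dots,b\}$, and $|I|$ is the number of points of $I$. The symbol $c_p$ denotes constants depending only on $p$.

### 2.1. The General Case

Let $B$ be an interval whose length is a power of two. Let $\mathcal D(B)$ consist of $B$, its halves, their halves, and so on down to single points. In this subsection $A,A',C$ range over $\mathcal D(B)$, and $C^-,C^+$ are the halves of $C$.

**Definition 2.1.** Square-integrable variables $\Delta_C$ and $\sigma$-fields $\mathcal H_C$ form a *tree of martingale differences* if

- (T1) $\mathcal H_C\subset\mathcal H_A$ whenever $A\subset C$;
- (T2) $\mathbb E[\Delta_C|\mathcal H_C]=0$;
- (T3) $\Delta_C$ is $\mathcal H_A$-measurable unless $C\subset A$.

Call a list $C_1,C_2,\dots$ of distinct intervals *admissible* if no interval comes before one that contains it. Suppose that the list is admissible and that $\mathcal F_0\subset\mathcal H_{C_l}$ for all $l$. By (T3),
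$$\mathcal F_0\vee\sigma(\Delta_{C_1},\dots,\Delta_{C_{l-1}})\subset\mathcal H_{C_l}.$$
So, by (T2), the $\Delta_{C_l}$ are martingale differences conditionally on $\mathcal F_0$.

A *branch from $A$* is a family $\{C:A'\subset C\subset A\}$. Define
$$\Gamma_A=\sum_{C\subset A}\Delta_C^2,\qquad b_A=\max_{A'\subset A}\Big|\sum_{A'\subset C\subset A}\Delta_C\Big|.$$
Subtracting two consecutive branch sums gives
$$|\Delta_C|\le2b_A\qquad(C\subset A). \tag{2.1}$$

**Lemma 2.1.** $\mathbb E[b_A^2|\mathcal H_A]\le25\,\mathbb E[\Gamma_A|\mathcal H_A]$.

**Proof:** List the dyadic subintervals of $A$ in depth-first order, each parent before its children. Do this once with left halves first and once with right halves first. Both lists are admissible.

Fix $A'\subset A$. Let $P$ be the sum of the $\Delta_C$ along the first list, up to and including $A'$. It covers the branch ending at $A'$ and the intervals to the left of $A'$. Let $P'$ be the sum along the second list, up to and including the last subinterval of $A'$. It covers the same branch, the intervals to the right of $A'$, and the proper subintervals of $A'$. Hence
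$$\sum_{A'\subset C\subset A}\Delta_C=P+P'-\sum_{C\subset A}\Delta_C.$$
Thus $b_A$ is at most the sum of the maximal functions of two martingales and the modulus of their common final value. That value has conditional second moment $\mathbb E[\Gamma_A|\mathcal H_A]$. Doob's inequality gives the constant $(2+2+1)^2$. ∎

The next theorem controls all scales at once. Its proof is a Calderón–Zygmund decomposition.

**Theorem 2.1.** *For $\lambda>0$, let $\mathcal E_\lambda$ be the union of all $A\in\mathcal D(B)$ with $\max\{b_A^2/25,\Gamma_A\}>\lambda^2|A|$. Then*
$$\mathbb E|\mathcal E_\lambda|\le51\,\lambda^{-2}\,\mathbb E\Gamma_B .$$

**Proof:** The maximal intervals with $\Gamma_A>\lambda^2|A|$ are disjoint, so their total length is at most $\Gamma_B/\lambda^2$. It remains to treat the intervals with $b_A>5\lambda\sqrt{|A|}$.

Call $C$ *bad* if $|\Delta_C|>\lambda\sqrt{|C|}$. Let $\mathcal B$ be the family of maximal bad intervals, which are disjoint. For $C\in\mathcal B$ we have $b_C^2>\lambda^2|C|$. We may therefore define $\widehat C$ as the largest member of $\mathcal D(B)$ that contains $C$ and has length at most $b_C^2/\lambda^2$.

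Suppose that $b_A>5\lambda\sqrt{|A|}$. We claim that $A\subset\widehat C$ for some $C\in\mathcal B$. This is clear if $A$ lies in a bad interval. Otherwise, follow a branch from $A$ that attains $b_A$. Before it meets a bad interval, it contributes at most
$$\lambda\sqrt{|A|}\sum_{j\ge0}2^{-j/2}<4\lambda\sqrt{|A|}.$$
So it does meet one. The first one, $C$, belongs to $\mathcal B$ and satisfies $b_C>\lambda\sqrt{|A|}$. Hence $A\subset\widehat C$, as claimed. The intervals in question therefore cover at most $\lambda^{-2}\sum_{C\in\mathcal B}b_C^2$ points.

Now $b_C^2\le2\Delta_C^2+2b_{C^-}^2+2b_{C^+}^2$, where the last two terms are absent if $|C|=1$. The event $\{C\in\mathcal B\}$ depends only on the $\Delta_A$ with $A\supset C$. By (T3) it lies in both $\mathcal H_{C^-}$ and $\mathcal H_{C^+}$. Lemma 2.1 gives
$$\mathbb E\big[b_C^2\mathbf 1_{C\in\mathcal B}\big]\le50\,\mathbb E\big[\Gamma_C\mathbf 1_{C\in\mathcal B}\big].$$
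Sum over $C$ and use $\sum_{C\in\mathcal B}\Gamma_C\le\Gamma_B$. ∎

### 2.2. The Markov Case

We return to the setting of Section 1 and assume (V). The sequence $\omega_i=(\xi_{i-1},X_i,Y_i,\xi_i)$ is stationary. It is ergodic, being a factor of the product of the chain with an i.i.d. sequence. Write $\theta$ for its shift. For $I=(a,b]$ put
$$U_I=\sum_{i\in I}X_i,\qquad Z_I=(\xi_a,\;Y_{a+1}\cdots Y_b,\;\xi_b),\qquad R_I=U_I-\mathbb E[U_I|Z_I],$$
$$\mathcal H_I=\sigma\big(Z_I,\ \omega_i:i\notin I\big).$$
A subscript $n$ stands for $(0,n]$, and $R_0=0$. Let $v_n=\mathbb ER_n^2$ and $\sigma_n^2=v_n/n$.

Two facts drive the argument. By associativity, $\mathcal H_I\subset\mathcal H_K$ whenever $K\subset I$. By the Markov property, the conditional law of $(\omega_i)_{i\in I}$ given $\mathcal H_I$ equals its conditional law given $Z_I$. In particular $\mathbb E[R_K|\mathcal H_K]=0$.

If $K\subset I$, then $R_I-R_K$ is $\mathcal H_K$-measurable, and so
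$$R_K=R_I-\mathbb E[R_I|\mathcal H_K]. \tag{2.2}$$
Also, $R_{K'}$ is $\mathcal H_K$-measurable when $K'\cap K=\emptyset$. Let $K_1,\dots,K_r$ be disjoint subintervals of $I$. It follows that $R_{K_1},\dots,R_{K_r}$ and $R_I-\sum_jR_{K_j}$ are orthogonal given $\mathcal H_I$. Hence
$$\mathbb E[R_I^2|\mathcal H_I]\ge\sum_j\mathbb E[R_{K_j}^2|\mathcal H_I]. \tag{2.3}$$
So $v_n$ is superadditive, and $\sigma_n^2\to\sigma^2$.

For intervals whose length is a power of two, define
$$\Delta_C=R_C-R_{C^-}-R_{C^+}\quad(|C|\ge2),\qquad \Delta_C=R_C\quad(|C|=1).$$
The facts above give (T1)–(T3). Moreover $R_A=\sum_{C\subset A}\Delta_C$, so $\mathbb E[\Gamma_A|\mathcal H_A]=\mathbb E[R_A^2|\mathcal H_A]$.

To make the tree stationary, let $\kappa$ be a Haar-distributed 2-adic integer independent of $\omega$. The *grid of $\kappa$* consists of the intervals $(a,a+2^j]$ with $j\ge0$ and $a\equiv\kappa\pmod{2^j}$. We adjoin $\kappa$ to every $\mathcal H_I$, which changes no conditional law of a function of $\omega$. Let $B_j$ be the grid interval of length $2^j$ that contains the point $1$. For any interval $I$, let $\Gamma_I$ be the sum of $\Delta_C^2$ over the grid intervals $C\subset I$.

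**Lemma 2.2.** *Assume (V), and put $\Lambda_\kappa^2=\sup_j2^{-j}\max\{b_{B_j}^2,\Gamma_{B_j}\}$. Then*

1. *$\mathbb P(\Lambda_\kappa>5\lambda)\le51\sigma^2/\lambda^2$ for all $\lambda>0$;*
2. *$2^{-j/2}b_{B_j}\to0$ almost surely;*
3. *$\Gamma_n/n\to\sigma^2$ almost surely, and $\operatorname{Var}(S_n|Z_n)\to\sigma^2$ in $L^1$.*

**Proof:** (1) The position of the point $1$ inside $B_r$ is uniform and independent of $\omega$. By stationarity and Theorem 2.1,
$$\mathbb P\Big(\max_{j\le r}2^{-j}\max\{b_{B_j}^2/25,\Gamma_{B_j}\}>\lambda^2\Big)=2^{-r}\,\mathbb E|\mathcal E_\lambda|\le51\lambda^{-2}\sigma_{2^r}^2 .$$
Let $r\to\infty$.

(2) Fix $L$. The variables $\Delta_C\mathbf 1_{\{|C|>2^L\}}$ also form a tree of martingale differences. Write $b^{(L)}$ for its branch maxima. For $r\ge L$, its expected sum of squares on $B_r$ is
$$v_{2^r}-2^{r-L}v_{2^L}\le2^r(\sigma^2-\sigma_{2^L}^2).$$
The proof of (1) therefore gives
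$$\mathbb P\Big(\sup_j2^{-j/2}b^{(L)}_{B_j}>5\lambda\Big)\le51\lambda^{-2}(\sigma^2-\sigma_{2^L}^2).$$
On the other hand,
$$b_{B_j}\le b^{(L)}_{B_j}+\sum_{l=0}^L\max_{|a|\le2^j}\big|\Delta_{(a,a+2^l]}\big|.$$
For each $l$, the sequence $(\Delta_{(a,a+2^l]})_{a\in\mathbb Z}$ is stationary and square-integrable. By the Borel–Cantelli lemma, each maximum is $o(2^{j/2})$ almost surely. Now let $L\to\infty$.

(3) The map $(\omega,\kappa)\mapsto(\theta\omega,\kappa-1)$ preserves the measure, and $\Gamma$ is superadditive with respect to it. Applying (2.3) to the maximal grid intervals in $(0,n]$ gives
$$\mathbb E[\Gamma_n|\mathcal H_n]\le\operatorname{Var}(U_n|Z_n). \tag{2.4}$$
Also $\mathbb E\Gamma_n\ge(n2^{-j}-2)v_{2^j}$ for every $j$. Hence $\mathbb E\Gamma_n/n\to\sigma^2$. By Kingman's theorem [10], $\Gamma_n/n$ converges almost surely and in $L^1$ to an invariant variable $g$ with mean $\sigma^2$.

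The extended system need not be ergodic, so we must show that $g$ is constant. By invariance, $g=\lim_k\Gamma_{(n,n+k]}/k$, so $g$ is $\mathcal H_n$-measurable for every $n$. Therefore $\mathbb E[\Gamma_n/n|\mathcal H_n]\to g$ in $L^1$. The means of the two sides of (2.4) differ by $o(n)$, so also $\operatorname{Var}(S_n|Z_n)\to g$ in $L^1$. Thus $g$ is a function of $\omega$ alone. It is $\theta$-invariant, so it equals $\sigma^2$. ∎

**Theorem 2.2.** *Assume (V). For $1<p<2$ and $\lambda>0$,*
$$\mathbb P\Big(\sup_{n\ge1}\,n^{-p/2}\,\mathbb E\big[\max_{l\le n}|R_l|^p\,\big|\,Z_n\big]>\lambda^p\Big)\le\frac{c_p\,\sigma^2}{\lambda^2}.$$

**Proof:** *Step 1: choice of a grid.* We use the grids of $\kappa$ and of $\kappa+\frac13$, where $\frac13$ is the 2-adic inverse of $3$. This is the one-third trick of harmonic analysis; see [12]. Lemma 2.2 applies to both grids.

Given $n$, choose $j$ with $3n\le2^j<6n$. Suppose that $a\equiv\kappa$ and $a'\equiv\kappa+\frac13$ modulo $2^j$. Then $3(a'-a)-1$ is a nonzero multiple of $2^j$, so $|a'-a|\ge n-\frac13$. Hence $a$ and $a'$ cannot both lie in $\{1,\dots,n-1\}$. So in at least one of the two grids, $(0,n]\subset B_j$.

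Select such a grid by a rule depending only on $n$ and $\kappa$, and call this interval $B(n)$. With $\Lambda=\max\{\Lambda_\kappa,\Lambda_{\kappa+1/3}\}$ we have, in the selected grid,
$$b_{B(n)}^2\le6n\Lambda^2,\qquad\Gamma_n\le6n\Lambda^2. \tag{2.5}$$

*Step 2: martingale approximation.* For $l\le n$, let $M_l$ be the sum of $\Delta_C$ over the intervals $C\subset(0,l]$ of the selected grid. List the grid intervals in $(0,n]$ by decreasing right endpoint, and by decreasing length when the endpoints agree. This list is admissible. So, given $\mathcal H_n$, each $M_n-M_l$ is a value of one martingale, whose sum of squared differences at that moment is $\Gamma_n-\Gamma_l$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E\big[\max_{l\le n}|M_l|^p\,\big|\,\mathcal H_n\big]\le c_p\,\mathbb E\big[\Gamma_n^{p/2}\,\big|\,\mathcal H_n\big]. \tag{2.6}$$

Fix $1\le l\le n$ and split $R_{B(n)}=\sum_{C\subset B(n)}\Delta_C$ into three parts.

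- The intervals inside $(0,l]$ give $M_l$, and $\mathbb E[M_l|\mathcal H_l]=0$.
- The intervals disjoint from $(0,l]$ give an $\mathcal H_l$-measurable variable.
- The remaining intervals contain $\{0,1\}$ or $\{l,l+1\}$. Call their sum $\beta_l$.

By (2.2),
$$R_l=M_l+\beta_l-\mathbb E[\beta_l|\mathcal H_l].$$
The intervals containing $\{0,1\}$ form a branch from $B(n)$, or the empty family. The same holds for those containing $\{l,l+1\}$, and for those containing both pairs. By inclusion–exclusion, $|\beta_l|\le3b_{B(n)}$. Doob's inequality for the filtration $\mathcal H_n\subset\mathcal H_{n-1}\subset\dots\subset\mathcal H_1$ now gives
$$\mathbb E\big[\max_{l\le n}|R_l-M_l|^p\,\big|\,\mathcal H_n\big]\le c_p\,\mathbb E\big[b_{B(n)}^p\,\big|\,\mathcal H_n\big]. \tag{2.7}$$

*Step 3: conclusion.* By (2.5)–(2.7),
$$n^{-p/2}\,\mathbb E\big[\max_{l\le n}|R_l|^p\,\big|\,Z_n\big]\le c_p\,\mathbb E[\Lambda^p|\mathcal H_n].$$
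For $t>0$, Doob's inequality for reverse martingales and Lemma 2.2(1) give
$$\mathbb P\Big(\sup_n\mathbb E[\Lambda^p|\mathcal H_n]>2t^p\Big)\le t^{-p}\,\mathbb E\big[\Lambda^p\mathbf 1_{\Lambda>t}\big]\le c_p\sigma^2t^{-2}.$$
This proves the theorem. ∎

**Remark 2.1.** The orthogonality behind (2.3), for trivial $\mathbb G$, is the idea of Peligrad [14]. Dyadic decompositions of conditional expectations appear in Peligrad and Utev [16], who assume a summability condition on them. Here the total variance of the tree is bounded by (V) alone.

## 3. Conditional Central Limit Theorem

Holst (1979) [7] proved asymptotic normality of one i.i.d. sum given the value of another, integer-valued, sum. Janson (2001) [8] treated triangular arrays and convergence of moments. Klein, Lagnoux and Petit [9] added a Berry–Esseen bound. Dey and Terlov [5] developed Stein's method for conditioning on a lattice variable, and noted that a joint central limit theorem does not imply a conditional one.

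Rubshtein (1996) [17] proved an almost sure theorem for stationary sequences satisfying regularity conditions, with the whole auxiliary sequence revealed. Peligrad [15] studied chains started at a point, under conditions stronger than those of Lemma 1.3. On the information-theoretic side, Ye and Yao [20] obtained convergence of Fisher information given $\mathbf Y_n$ for conditionally log-concave summands.

Let $\mu_n$ be the conditional law of $R_n/\sqrt n=S_n-\mathbb E[S_n|Z_n]$ given $Z_n$. We write $\gamma_s=N(0,s)$, $\mathcal W_p$ for the Wasserstein distance, and $W$ for standard Brownian motion.

### 3.1. Almost Sure Limit Theorem

Let $\mathbf R_n\in C[0,1]$ be the polygonal line through the points $(l/n,\,R_l/\sqrt n)$, $0\le l\le n$. Note that each partial sum $U_l$ is centred by its own conditional mean $\mathbb E[U_l|Z_l]$.

**Theorem 3.1.** *Assume (V). With probability one:*

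1. *the conditional law of $\mathbf R_n$ given $Z_n$ converges weakly to the law of $\sigma W$;*
2. *$\mathcal W_p(\mu_n,\gamma_{\sigma^2})\to0$ for every $1\le p<2$.*

*Moreover, $\mathbb E\,\mathcal W_2^2(\mu_n,\gamma_{\sigma^2})\to0$.*

We use two standard results.

*Hunt's lemma* (see [3]). If $V_n\to0$ almost surely, $\sup_n|V_n|$ is integrable, and the $\sigma$-fields $\mathcal H_n$ decrease, then $\mathbb E[V_n|\mathcal H_n]\to0$ almost surely.

*Martingale invariance principle* [6, Theorem 7.1.4]. Consider càdlàg martingales on $[0,1]$ starting at $0$. If their largest jumps tend to $0$ in $L^1$, and their quadratic variations at each time $t$ tend to $\sigma^2t$ in probability, then they converge in law to $\sigma W$.

**Proof:** Keep the notation of the proof of Theorem 2.2, and fix $1<p<2$. In the grid selected for $n$, put
$$\varepsilon_n=n^{-1/2}\Big(b_{B(n)}+\max_{l\le n}|\Gamma_l-\sigma^2l|^{1/2}\Big).$$
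Parts (2) and (3) of Lemma 2.2, applied to both grids, show that $\varepsilon_n\to0$ almost surely. By (2.5), $\varepsilon_n\le5\Lambda+\sigma$, and this bound lies in $L^p$. Hunt's lemma gives
$$\mathbb E[\varepsilon_n^p|\mathcal H_n]\to0\quad\text{almost surely}. \tag{3.1}$$

Define a step process on $[0,1]$ that starts at $0$. During the time interval $\big(\frac{n-l}n,\frac{n-l+1}n\big]$ it makes the jumps $\Delta_C/\sqrt n$ belonging to the grid intervals $C\subset(0,n]$ with right endpoint $l$. These jumps occur at distinct fixed instants, the longest interval first. By Step 2 of the proof of Theorem 2.2, the process is almost surely a martingale under the regular conditional law given $\mathcal H_n$.

At time $(n-l)/n$ its value is $(M_n-M_l)/\sqrt n$ and its quadratic variation is $(\Gamma_n-\Gamma_l)/n$. By (2.1), its jumps are at most $2\varepsilon_n$ in modulus.

Fix a realization of $(\omega,\kappa)$ for which (3.1) holds and these martingale properties hold for all $n$. The corresponding conditional laws satisfy the hypotheses of the invariance principle, so the step processes converge in law to $\sigma W$. Consequently the polygonal line through $(l/n,M_l/\sqrt n)$ converges in law to $t\mapsto\sigma(W_1-W_{1-t})$. This process has the law of $\sigma W$.

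By (2.7) and (3.1), we may replace $M_l$ by $R_l$. The conditional law of $\mathbf R_n$ given $\mathcal H_n$ is its conditional law given $Z_n$. This proves (1).

Theorem 2.2 shows that, almost surely, $\sup_n\int|x|^p\,d\mu_n<\infty$ for all $p<2$. Together with weak convergence, this gives (2).

Finally, the second moments of $\mu_n$ converge to $\sigma^2$ in $L^1$ by Lemma 2.2(3). Hence $\mathcal W_2^2(\mu_n,\gamma_{\sigma^2})$ tends to $0$ in probability and is uniformly integrable. ∎

**Corollary 3.1.** *Let $(\xi_i)$ be a stationary ergodic Markov chain with invariant law $\pi$. Let $U_n=\sum_{i=1}^nf(\xi_i)$ satisfy $\sup_n\operatorname{Var}(U_n)/n<\infty$. Then, for $\pi$-almost every starting point $x$, the polygonal line through*
$$\Big(\frac ln,\ \frac{U_l-\mathbb E[U_l|\xi_0,\xi_l]}{\sqrt n}\Big),\qquad0\le l\le n,$$
*converges in law under $\mathbb P_x$ to $\sigma W$, where $\sigma^2=\sup_n\mathbb E\operatorname{Var}(S_n|\xi_0,\xi_n)$.*

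**Proof:** Take $\mathbb G$ trivial, and let $F$ belong to a countable convergence-determining family of bounded continuous functions on $C[0,1]$. By Theorem 3.1, $\mathbb E[F(\mathbf R_n)|Z_n]\to\mathbb EF(\sigma W)$ almost surely. Take conditional expectations given $\xi_0$ and use dominated convergence. ∎

Thus Lemma 1.3 holds from almost every starting point and in functional form, with no added hypothesis.

**Remark 3.1.** The condition $\sigma^2<\infty$ is necessary for the last assertion of Theorem 3.1. The limit is degenerate exactly when $U_n$ is a function of $Z_n$ for every $n$. The product structure cannot simply be dropped: a symmetric i.i.d. sum given its modulus takes at most two values.

The theorem concerns the values of $Z_n$ that the trajectory actually takes. It does not contain the results of [5, 7, 8, 9] for a prescribed value.

### 3.2. Convergence in KL-divergence and in Integral Norms

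Let $p_n$ be the density of $\mu_n$ when it exists, and let $\phi_\sigma$ be the density of $\gamma_{\sigma^2}$.

**Theorem 3.2.** *Assume (V). The following statements are equivalent.*

- *(a) $\mathbb Eh(S_m|Z_m)>-\infty$ for some $m$.*
- *(b) $\sigma>0$ and $\mathbb E\,\mathrm{KL}(\mu_n\|\gamma_{\sigma^2})\to0$.*

*When they hold, $\mathbb ED(S_n|Z_n)\to0$, and almost surely*
$$h(S_n|Z_n)\to\tfrac12\ln(2\pi e\sigma^2),\qquad\|p_n-\phi_\sigma\|_1\to0.$$
*If $\mathbb EJ(S_m|Z_m)<\infty$ for some $m$, then (a) holds and $\|p_n-\phi_\sigma\|_\infty\to0$ almost surely.*

**Proof:** When $\sigma>0$,
$$\mathbb E\,\mathrm{KL}(\mu_n\|\gamma_{\sigma^2})=\tfrac12\ln(2\pi\sigma^2)+\frac{\sigma_n^2}{2\sigma^2}-\mathbb Eh(\mu_n). \tag{3.2}$$
So (b) implies (a). Now assume (a). Since $\mathbb Eh(\mu_m)\le\frac12\ln(2\pi e\sigma_m^2)$, we have $\sigma>0$. Following Barron [1], we compare $\mu_n$ with its Gaussian smoothings.

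*Step 1: a maximal bound for Fisher information.* Let $n\ge m$, $k=\lfloor n/m\rfloor$ and $I_j=((j-1)m,jm]$. Put
$$\mathcal G=\sigma\big(Z_{I_1},\dots,Z_{I_k},\ \omega_i:i\notin(0,km]\big). \tag{3.3}$$
This $\sigma$-field contains $Z_n$ and every $\omega_i$ with $i\notin(0,n]$. Given $\mathcal G$, the variables $R_{I_j}/\sqrt m$ are independent, by the Markov property. Their conditional laws $\nu_j$ form a stationary sequence, and $\nu_1=\mu_m$. The difference $R_n-\sum_jR_{I_j}$ is $\mathcal G$-measurable.

For $s\ge0$ put $J_j(s)=J(\nu_j*\gamma_s)$. Fisher information is convex, and Stam's inequality [18] states that $1/J$ is superadditive under convolution. Since $\frac12<km/n\le1$, these two facts give
$$J(\mu_n*\gamma_s)\le2\,\mathbb E\Big[\Big(\frac1k\sum_{j\le k}J_j(s)^{-1}\Big)^{-1}\,\Big|\,\mathcal H_n\Big]\le2\,\mathbb E[\Psi(s)|\mathcal H_n], \tag{3.4}$$
where
$$\Psi(s)=\sup_k\Big(\frac1k\sum_{j\le k}J_j(s)^{1/2}\Big)^2.$$
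The second inequality in (3.4) compares the power means of orders $-1$ and $\frac12$. The dominated ergodic theorem in $L^2$ [10] gives $\mathbb E\Psi(s)\le4\,\mathbb EJ(\mu_m*\gamma_s)$.

*Step 2: smoothing adds little entropy.* For a law $\mu$ of finite variance, de Bruijn's identity [1] reads
$$\iota_t(\mu):=h(\mu*\gamma_t)-h(\mu)=\frac12\int_0^tJ(\mu*\gamma_s)\,ds\in[0,\infty].$$
With $\Theta_t=\int_0^t\Psi(s)\,ds$, Step 1 yields
$$\iota_t(\mu_n)\le\mathbb E[\Theta_t|\mathcal H_n],\qquad\mathbb E\Theta_1\le8\,\mathbb E\iota_1(\mu_m)<\infty.$$
The finiteness follows from (a) and (V). In particular, $p_n$ exists almost surely for $n\ge m$. As $t\downarrow0$, the variables $\Theta_t$ decrease to $0$ in $L^1$. The reverse martingale theorem now gives
$$\lim_{t\downarrow0}\limsup_n\iota_t(\mu_n)=0\ \text{ almost surely},\qquad\lim_{t\downarrow0}\sup_{n\ge m}\mathbb E\iota_t(\mu_n)=0. \tag{3.5}$$

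*Step 3: convergence of entropy.* Work on the event that $\mathcal W_1(\mu_n,\gamma_{\sigma^2})\to0$, and fix $t>0$. The densities $q_n$ of $\mu_n*\gamma_t$ are uniformly bounded. They converge pointwise to the density of $\gamma_{\sigma^2+t}$, and their first absolute moments converge. Moreover, for a constant $c(t)$,
$$|q_n\ln q_n|\le(|x|+c(t))\,q_n+e^{-|x|}.$$
The generalized dominated convergence theorem gives $h(\mu_n*\gamma_t)\to\frac12\ln\big(2\pi e(\sigma^2+t)\big)$. By (3.5), $h(\mu_n)\to\frac12\ln(2\pi e\sigma^2)$ almost surely.

Since $h(\mu_n*\gamma_t)\ge\frac12\ln(2\pi et)$, Fatou's lemma and (3.5) also give $\liminf_n\mathbb Eh(\mu_n)\ge\frac12\ln(2\pi e\sigma^2)$. By (3.2), this proves (b). We also have $D(S_n|Z_n)\le\mathrm{KL}(\mu_n\|\gamma_{\sigma^2})$, so $\mathbb ED(S_n|Z_n)\to0$.

*Step 4: convergence of densities.* Let $G,G'$ be independent standard normal variables. If $\mu$ has density $p$, then
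$$\iota_t(\mu)=\mathbb E\,\mathrm{KL}\big(p(\cdot-\sqrt tG)\,\|\,p*\gamma_t\big).$$
Pinsker's inequality and the triangle inequality give
$$\|p-p*\gamma_{2t}\|_1\le\mathbb E\big\|p(\cdot-\sqrt tG)-p(\cdot-\sqrt tG')\big\|_1\le2\sqrt{2\iota_t(\mu)}.$$
By Scheffé's lemma, $p_n*\gamma_{2t}\to\phi_\sigma*\gamma_{2t}$ in $L^1$ almost surely. With (3.5), this proves that $\|p_n-\phi_\sigma\|_1\to0$ almost surely.

Finally, suppose that $\mathbb EJ(\mu_m)<\infty$. The inequality $h\ge\frac12\ln(2\pi e/J)$ [18] gives (a). By (3.4) with $s=0$, we have $\sup_{n\ge m}J(\mu_n)<\infty$ almost surely. So $u_n=\sqrt{p_n}-\sqrt{\phi_\sigma}$ has derivative bounded in $L^2$, while $\|u_n\|_2^2\le\|p_n-\phi_\sigma\|_1\to0$. Since $\|u_n\|_\infty^2\le\|u_n\|_2\|u_n'\|_2$, the convergence is uniform. ∎

Lemma 1.2 is the i.i.d. case with $T_n=\mathbf Y_n$, after $X_i$ is replaced by $X_i-\mathbb E[X_i|Y_i]$. In that case the conditional variance converges by the strong law of large numbers. So under (a) we even have $D(S_n|\mathbf Y_n)\to0$ almost surely. For general products this fails.

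**Proposition 3.1.** *There are i.i.d. pairs $(X_i,Y_i)$, with $\mathbb G$ countable, $\mathbb EX_1^2<\infty$ and $J(X_1|Y_1)\le1$, such that almost surely*
$$\limsup_n\operatorname{Var}(S_n|T_n)=\limsup_nD(S_n|T_n)=\infty.$$

The proof is in Appendix A. It follows that $p=2$ must be excluded in Theorem 2.2 and in Theorem 3.1(2).

### 3.3. Convergence Rate for $\mathbb ED(S_n|T_n)$

We now restrict to the i.i.d. case. Here a general rate exists only on average over scales.

**Theorem 3.3.** *In the i.i.d. case, assume that $J_0=\mathbb EJ(X_1|Y_1)$ and $m_4=\mathbb E(X_1-\mathbb EX_1)^4$ are finite, and put $\rho=J_0^2m_4$. For $1\le m\le n$ and $k=\lfloor n/m\rfloor$,*
$$\mathbb ED(S_n|T_n)\le\frac12\ln\frac{v_n}{kv_m}+4\Big(\frac\rho k\Big)^{1/4}. \tag{3.6}$$
*Consequently there is a constant $c(\rho)$ such that, for all $N\ge3$,*
$$\frac1{\ln N}\sum_{n\le N}\frac{\mathbb ED(S_n|T_n)}n\le c(\rho)\,\frac{\ln\ln N}{\ln N}. \tag{3.7}$$

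**Proof:** With $\mathcal G$ as in (3.3), let $\nu$ be the conditional law of $(km)^{-1/2}\sum_{j\le k}R_{I_j}$ given $\mathcal G$. Its mean second moment is $\sigma_m^2$. Concavity of entropy gives $\mathbb Eh(\mu_n)\ge\mathbb Eh(\nu)+\frac12\ln(km/n)$. By Jensen's inequality,
$$\mathbb ED(S_n|T_n)\le\frac12\ln\frac{v_n}{kv_m}+\mathbb E\,\mathrm{KL}(\nu\|\gamma_{\sigma_m^2}).$$

The HWI inequality [13] bounds $\mathrm{KL}(\nu\|\gamma_{\sigma_m^2})$ by $\mathcal W_2(\nu,\gamma_{\sigma_m^2})$ times the square root of the relative Fisher information. The latter information has mean $\mathbb EJ(\nu)-\sigma_m^{-2}$. Conditioning further on all the $Y_i$, and using convexity and Stam's inequality, we get $\mathbb EJ(\nu)\le J_0$.

To bound $\mathcal W_2$, take a Brownian motion $W$ independent of $\mathcal G$. Conditionally on $\mathcal G$, embed the laws $\nu_1,\dots,\nu_k$ in $W$ one after another by Skorokhod's method [2, Section 37]. Unconditionally, the waiting times $\tau_j$ are i.i.d., with
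$$\mathbb E\tau_j=\sigma_m^2,\qquad\mathbb E\tau_j^2\le4\,\mathbb ER_m^4/m^2\le192\,m_4.$$
Here we used $\mathbb ER_m^4\le16\,\mathbb E(U_m-\mathbb EU_m)^4\le48m^2m_4$. With $\tau=\sum_j\tau_j$,
$$\mathbb E\,\mathcal W_2^2(\nu,\gamma_{\sigma_m^2})\le\frac1k\mathbb E\big(W_\tau-W_{k\sigma_m^2}\big)^2=\frac1k\mathbb E|\tau-k\sigma_m^2|\le\Big(\frac{192\,m_4}k\Big)^{1/2}.$$
The Cauchy–Schwarz inequality now gives (3.6).

For (3.7), put $a_n=\ln(\sigma_n^2/\sigma_1^2)$. Superadditivity and the Cramér–Rao inequality give $J_0^{-1}\le\sigma_1^2\le\sigma_n^2\le m_4^{1/2}$. Hence $0\le a_n\le\frac12\ln\rho$. Below, implied constants depend only on $\rho$.

Let $L=\lceil\ln^4N\rceil$. By (3.6) with $m=1$, the terms with $n<L^2$ contribute $O(\ln L)$ to the sum. This finishes the proof if $N<L^2$. For $n\ge L^2$ take $m=\lfloor n/L\rfloor$. Then $k=L$ and $n/(km)\le1+1/L$, so
$$\mathbb ED(S_n|T_n)\le\tfrac12\big(a_n-a_{\lfloor n/L\rfloor}\big)+O(L^{-1/4}).$$
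The sum of $1/n$ over all $n$ with $\lfloor n/L\rfloor=m$ is at least $1/(m+1)$. Therefore
$$\sum_{n=L^2}^N\frac{a_n-a_{\lfloor n/L\rfloor}}n\le\sum_{m\ge L}\frac{a_m}{m(m+1)}+\sum_{n=\lfloor N/L\rfloor}^N\frac{a_n}n=O(\ln L).$$
The whole sum is thus $O(\ln L+L^{-1/4}\ln N)=O(\ln\ln N)$. ∎

The averaging in (3.7) cannot be removed.

**Proposition 3.2.** *Let $\delta_n\to0$. There are i.i.d. pairs $(X_i,Y_i)$, with $X_1$ Gaussian, $J(X_1|Y_1)\le1$ and $\mathbb G$ a compact abelian group, such that $\mathbb ED(S_n|T_n)\ge\delta_n$ for infinitely many $n$.*

The proof is in Appendix B.

**Remark 3.2.** If $T_n=\mathbf Y_n$, then $v_n=nv_1$, and (3.6) with $m=1$ gives $\mathbb ED(S_n|\mathbf Y_n)\le4(\rho/n)^{1/4}$. This improves the exponent of Lemma 1.1 under weaker assumptions. We do not claim that the exponent $1/4$ is optimal.

The sum in (3.7) is bounded below by its first term, so (3.7) is optimal up to the factor $\ln\ln N$. We have not determined whether that factor is needed.

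## Appendix A. Proof of Proposition 3.1

The construction adapts the converse to dominated convergence of Blackwell and Dubins [4].

A *letter* is a pair $(K,y)$ of integers with $K\ge1$ and $0\le y<2^K$. Let $\mathbb G$ be the set of nonempty finite words. To multiply $w$ by a word $w'$ of length $r$, replace each letter $(K,y)$ of $w$ by $(K,\lfloor y/2^r\rfloor)$ and then append $w'$. This product is associative.

Let $Y_i=(K_i,y_i)$ be i.i.d. one-letter words. Here $\mathbb P(K_i=K)=cK^{-2}2^{-K}$ with a normalizing constant $c$, and $y_i$ is uniform given $K_i$. Put
$$f_i=1+4^{K_i}\mathbf 1_{\{y_i=0\}},\qquad X_i=\sqrt{f_i}\,G_i,$$
where the $G_i$ are independent standard normal variables, independent of the letters. Then $\mathbb EX_1^2=1+c\sum_KK^{-2}<\infty$ and $J(X_1|Y_1)=1/f_1\le1$.

The $i$-th letter of $T_n$ is $(K_i,\lfloor y_i/2^{n-i}\rfloor)$, and $\operatorname{Var}(U_n|T_n)=\sum_{i\le n}\mathbb E[f_i|T_n]$. Let $l_i$ be the least $l\ge0$ with $y_i<2^l$, so that $l_i\le K_i$. At time $n=i+l_i$ we have $\mathbb P(y_i=0|T_n)=2^{-l_i}$. At that time, therefore,
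$$\operatorname{Var}(S_n|T_n)\ge\frac{A_i}{i+K_i},\qquad A_i:=4^{K_i}2^{-l_i}.$$
For $1\le l\le K$ we have $\mathbb P(l_i=l\,|\,K_i=K)=2^{l-1-K}$. Hence $\mathbb EA_i\ge\frac c2\sum_KK^{-1}=\infty$.

By the Borel–Cantelli lemmas, $\limsup_iA_i/i=\infty$ and $K_i/i\to0$ almost surely. So $\limsup_n\operatorname{Var}(S_n|T_n)=\infty$. By Theorem 3.2, $h(S_n|T_n)$ has a finite limit almost surely. Thus $\limsup_nD(S_n|T_n)=\infty$ as well. ∎

## Appendix B. Proof of Proposition 3.2

Let $G_{j,i}$ be independent standard normal variables, and let $q_1<q_2<\cdots$ be positive integers. Put
$$X_i=\sum_{j\ge0}2^{-j}G_{j,i},\qquad Y_i=(G_{j,i}\bmod q_j)_{j\ge1}\in\prod_{j\ge1}\mathbb R/q_j\mathbb Z.$$
Then $X_1$ is Gaussian with variance $4/3$. Also $J(X_1|Y_1)\le1$, because $G_{0,1}$ is not observed.

Fix $j\ge1$ and let $n=q_j^2$. The variable $V=q_j^{-1}\sum_{i\le n}G_{j,i}$ is standard normal, and the $j$-th coordinate of $T_n$ reveals exactly its fractional part $u$. Write $S_n=2^{-j}V+V'$. Given $T_n$, the variables $V$ and $V'$ are independent.

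The variable $\operatorname{Var}(V'|T_n)$ is independent of $u$ and has mean at most $4/3$. So it is at most $3$ with probability at least $1/2$. By continuity, $\operatorname{Var}(V|u)\le c_0$ for an absolute constant $c_0$.

The function $\psi(u)=\mathbb E[e^{i\pi V}|u]$ is continuous, and $\psi(\frac12)=0$ by symmetry. Put
$$\eta_j=\exp\big(-(3+c_0)4^j\pi^2/2\big),\qquad\alpha_j=\mathbb P\big(|\psi(u)|\le\eta_j/2\big)>0.$$
Neither number depends on the sequence $(q_j)$.

With probability at least $\alpha_j/2$, both $\operatorname{Var}(S_n|T_n)\le3+c_0$ and $|\psi(u)|\le\eta_j/2$ hold. On that event, the conditional characteristic function of $S_n$ at $2^j\pi$ has modulus at most $\eta_j/2$. That of the matching normal law has modulus at least $\eta_j$. Pinsker's inequality then gives $D(S_n|T_n)\ge\eta_j^2/8$. Hence
$$\mathbb ED(S_n|T_n)\ge\alpha_j\eta_j^2/16\qquad(n=q_j^2).$$
It remains to choose $q_j$ so large that $\delta_{q_j^2}\le\alpha_j\eta_j^2/16$. ∎

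## References

[1] A. R. Barron, Entropy and the central limit theorem, *Ann. Probab.* 14 (1986) 336–342.

[2] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[3] D. Blackwell, L. Dubins, Merging of opinions with increasing information, *Ann. Math. Statist.* 33 (1962) 882–886.

[4] D. Blackwell, L. Dubins, A converse to the dominated convergence theorem, *Illinois J. Math.* 7 (1963) 508–514.

[5] P. S. Dey, G. Terlov, Stein's method for conditional central limit theorem, *Ann. Probab.* 51 (2023); arXiv:2109.09274.

[6] S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[7] L. Holst, Two conditional limit theorems with applications, *Ann. Statist.* 7 (1979) 551–557.

[8] S. Janson, Moment convergence in conditional limit theorems, *J. Appl. Probab.* 38 (2001) 421–437.

[9] T. Klein, A. Lagnoux, P. Petit, A conditional Berry–Esseen inequality, arXiv:1901.09911.

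[10] U. Krengel, *Ergodic Theorems*, de Gruyter, 1985.

[11] Z.-M. Ma, L.-Q. Yao, S. Yuan, H.-Z. Zhang, Entropic conditional central limit theorem and Hadamard compression, *Ann. Appl. Probab.* 36 (2026) 2680–2720.

[12] T. Mei, BMO is the intersection of two translates of dyadic BMO, *C. R. Math. Acad. Sci. Paris* 336 (2003) 1003–1006.

[13] F. Otto, C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* 173 (2000) 361–400.

[14] M. Peligrad, A new CLT for additive functionals of Markov chains, *Stochastic Process. Appl.* 130 (2020) 5695–5708.

[15] M. Peligrad, On the quenched CLT for stationary Markov chains, *J. Theoret. Probab.* 37 (2024).

[16] M. Peligrad, S. Utev, A new maximal inequality and invariance principle for stationary sequences, *Ann. Probab.* 33 (2005) 798–815.

[17] B.-Z. Rubshtein, A central limit theorem for conditional distributions, in: *Convergence in Ergodic Theory and Probability*, de Gruyter, 1996.

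[18] A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. Control* 2 (1959) 101–112.

[19] L.-Q. Yao, S.-H. Liu, New upper bounds for KL-divergence based on integral norms, arXiv preprint, September 2024.

[20] T. Ye, L.-Q. Yao, Conditional Fisher-information central limit theorems under log-concavity with information-theoretic consequences, arXiv:2609.07150.

[21] T. Ye, L.-Q. Yao, S. Yuan, G. Wang, A finite-entropy criterion for the entropic conditional central limit theorem, arXiv:2608.30579.
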